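# The Price of Ensembling in Selective Classification: An Asymptotically Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc selective classification (SC) can combine $T$ confidence scorers using $N$ labeled calibration points. We determine how much worse than a reference scorer the best such ensemble can be in expectation, when the input distribution is known and the ensemble may randomize. The answer covers every nonincreasing, square-integrable rank weight, including the area under the risk-coverage curve (AURC), and every convex class of error curves for the reference scorer. The minimax excess risk is $\Gamma(\log T/N)$, up to an additive error that vanishes as $N\to\infty$, uniformly in $T$. Here $\Gamma(r)$ is the largest advantage that a scorer can have over the optimal ranking by side information, if it adds at most $r$ nats about the error. Under distribution drift, $\Gamma$ is replaced by its concave envelope.

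Evaluating the formula gives sharp constants as $T\to\infty$ with $\log T=o(N)$. With no assumption on the curve, the excess AURC is asymptotic to $\sqrt{\log T/(2N)}$. At a fixed coverage, a square-root rate persists for every continuous, strictly increasing curve. For AURC and all $T\ge2$ with $\log T\le N/2$, we also find the local minimax rate at every monotone curve bounded by $1/2$, up to universal constants. It ranges from $\sqrt{\log T/N}$ down to $\log T/N$. The results are information-theoretic and give no efficient algorithm.

## 1 Introduction

A selective classifier accepts its most confident predictions and abstains on the rest. Which confidence scorer works best varies with the model and the data. Zhang et al. [1] therefore learn an ensemble of $T$ scorers from $N$ labeled deployment points. Under a regularity assumption, their ensemble has AURC within $\widetilde O(\sqrt{T/N})$, plus a smoothing bias, of the best member of their ensemble family.

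Their aim is to match the best base scorer with few labels, on a distribution that may change. An upper bound for one method does not say what this costs. Nor does it say how the cost depends on the metric, on the shape of the best scorer's risk-coverage curve, or on drift.

**We show that one variational problem answers all of these questions when the input distribution is known.** It involves a single scorer, a single label and a single auxiliary variable. The numbers $T$ and $N$ enter only through $r=\log T/N$. Our contributions are

- **Characterizing** the minimax excess risk, up to an additive $o(1)$, for every rank metric and convex class of curves defined below, with and without drift (Theorem 1);
- **Computing** sharp asymptotic constants in the distribution-free case and at a fixed coverage (Theorem 2);
- **Determining** the local minimax rate for AURC at every monotone error curve bounded by $1/2$, with no logarithmic gap (Theorem 3);
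- **Separating** ensembling from selection: on one class of curves, an ensemble pays order $\log T/N$, while choosing a base scorer costs order $\sqrt{\log T/N}$ (Proposition 4).

## 2 Technical Background & Related Work

**Basic SC setup and evaluation metrics.** The classifier is fixed. Let $X$ be an input, and let $Y=1$ if it is misclassified and $Y=0$ otherwise. The *coverage rank* $U_s$ of $X$ under a scorer $s$ is the fraction of the population ranked as more confident. Ties are broken at random, so $U_s$ is uniform on $(0,1)$. The *error curve* of $s$ is $m_s(u)\doteq\mathbb E[Y\mid U_s=u]$. Its selective risk at coverage $c$ is $c^{-1}\int_0^c m_s$, so $m_s$ and the risk-coverage curve determine each other.

A *rank metric* is given by a nonnegative, nonincreasing weight $\alpha\in L^2(0,1)$:

$$L(s)\doteq\mathbb E[Y\alpha(U_s)]=\int_0^1 m_s\,\alpha .$$

AURC has $\alpha(u)=-\log u$ [2]. The generalized area AUGRC [3] has $\alpha(u)=1-u$. Selective risk at coverage $c$ has $\alpha(u)=\mathbb I\{u\le c\}/c$. We write $\sigma$ for the standard deviation of $\alpha(U)$ with $U$ uniform. For AURC, $\sigma=1$.

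**Aggregation and ranking.** Optimal aggregation rates are classical for squared loss [4]. Sharp constants are known in online prediction with pointwise losses [5, 6], and Theorem 2(i) is a rank analogue of [5]. Fast rates for pairwise ranking are known under low-noise conditions on the regression function [7, 8]. Our conditions concern only the reference scorer's own curve, and that scorer may be far from optimal.

Recent work gives rates for ensembles that serve many proper losses at once [9, 10], and fast rates from curved Pareto fronts [11]. Kuboyama [12] counts the labels needed to certify the best scorer on a finite pool. These works do not identify the minimax value for a rank metric.

**Information-theoretic methods.** We use several established ideas. Bounding Bayesian error by information gain appears in [13–15], and combining such bounds with the minimax theorem appears in [16]. Our lower bound is a soft-covering argument in the style of Wyner [17]. Lemma 7 is a form of the central condition [18], and localizing in Hellinger distance follows [19]. The new parts are a quantity at which the upper and lower bounds meet for rank metrics, and its evaluation.

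## 3 Our Method: An Information Formula for Ensemble SC

### 3.1 Problem formulation

A *design* consists of a distribution of $X$ and base scorers $s_1,\dots,s_T$. We include their tie-breaking seeds in $X$, so their ranks $U_1,\dots,U_T$ are functions of $X$. The learner knows the design. This models free unlabeled data and costly labels.

Fix a rank metric and a nonempty convex set $\mathcal M$ of measurable curves $(0,1)\to[0,1]$. Nature chooses a reference index $t$ and an error probability $\eta(x)=\Pr(Y=1\mid X=x)$, subject only to $m_{s_t}\in\mathcal M$. The learner sees $N$ iid labeled points and returns any scorer $\widehat S$, possibly randomized. The **price of ensembling** is

$$V(T,N)\doteq\sup_{\text{design}}\ \inf_{\widehat S}\ \sup_{(t,\eta)}\ \big\{\mathbb E L(\widehat S)-L(s_t)\big\}.$$

When $\mathcal M$ contains all curves, this is the distribution-free excess risk over the best base scorer.

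**Drift.** In the drifting version there are $N$ rounds, each with its own known design. Nature fixes $t$ and $\eta_1,\dots,\eta_N$ in advance, with the curve of $s_t$ in $\mathcal M$ in every round. In each round, the learner deploys a scorer and then sees one independent labeled point from that round's distribution. We write $V^{\rm dr}(T,N)$ for the minimax excess risk averaged over rounds.

### 3.2 Witnesses and the formula

Let $p\in[0,1]$ be a random error probability with quantile function $Q_p$. Ranking by $p$ has risk

$$B(p)\doteq\int_0^1Q_p\,\alpha .$$

A *witness* is a joint law of $(A,U,Y)$ in which $U$ is uniform, $Y$ is binary, and $m(u)=\mathbb E[Y\mid U=u]$ belongs to $\mathcal M$. The variable $A$ is arbitrary side information in a standard Borel space. Put $p=\mathbb E[Y\mid A]$ and $q=\mathbb E[Y\mid A,U]$, and define

$$\text{gap}\doteq B(p)-\int_0^1m\,\alpha,\qquad \text{cost}\doteq I(Y;U\mid A)=\mathbb E\,\mathrm{kl}(q,p),$$

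where $\mathrm{kl}$ is the Bernoulli relative entropy in nats. The gap is the scorer's advantage over the best use of $A$. The cost is the information that the scorer adds to $A$. Our formula is

$$\boxed{\ \Gamma(r)\doteq\sup\{\text{gap}:\ \text{cost}\le r\}\ }$$

We write $\overline\Gamma$ for its least concave majorant on $[0,\infty)$. Replacing $A$ by $p$ preserves the gap and cannot raise the cost, so the supremum can be taken over laws on $[0,1]^2\times\{0,1\}$.

### 3.3 Theoretical analysis

Throughout, $T,N\ge2$ and $r\doteq\log T/N$.

**Theorem 1 (The price of ensembling).** *For every rank metric and every nonempty convex $\mathcal M$, the following hold.*

*(a)* $V(T,N)\le V^{\rm dr}(T,N)\le\overline\Gamma(r)$.

*(b) For every $\delta\in(0,1]$,*

$$V(T,N)\ge\Gamma((1-\delta)r)-\frac{\sigma}{N}-2\sigma\sqrt{\min(r,1)}\;T^{-\delta^2/(128\log N)} .$$

*(c) There is a universal sequence $\varepsilon_N\to0$ such that, for all $T$,*

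$$|V(T,N)-\Gamma(r)|\le\|\alpha\|_2\,\varepsilon_N,\qquad |V^{\rm dr}(T,N)-\overline\Gamma(r)|\le\|\alpha\|_2\,\varepsilon_N .$$

The two directions have simple explanations. A Bayesian learner can gain at most $\log T$ nats about $t$, and each posterior defines a witness whose gap is the learner's excess risk. Conversely, nature can take a witness and draw $T$ independent copies of $U$ given $A$. If the cost is below $r$, then $N$ labels do not reveal which copy matters, and the learner can do little better than use $A$.

The envelope appears under drift because nature can use different witnesses in different rounds. Without drift, the witnesses would share one population, and the learner could gain by interleaving their rankings.

## 4 Evaluating the Formula

The additive statement (c) is most informative when $r$ stays away from zero. The results in this section cover small $r$. Theorems 2 and 3 hold for both $V$ and $V^{\rm dr}$.

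### 4.1 Sharp constants

For $k\in(0,1]$, call a function $\nu\ge0$ on $(0,1)$ **$k$-steep** if $\nu(u)/u^k$ is nondecreasing. Examples are the power laws $\rho u^\gamma$ with $\gamma\ge k$.

**Theorem 2 (Three asymptotic laws).**

*(i) Let $\mathcal M$ contain all curves, and let $\sigma>0$. Then $V\le\sigma\sqrt{r/2}$ always, and $V\sim\sigma\sqrt{r/2}$ as $T\to\infty$ and $r\to0$.*

*(ii) Let the metric be selective risk at coverage $c\in(0,1)$, and let $\mathcal M=\{m\}$ with $m$ continuous and strictly increasing. Put $\lambda=m(c)$, $e_1=\int_0^cm$ and $e_2=\int_c^1(1-m)$. As $T\to\infty$ and $r\to0$,*

$$V\sim\frac{\sqrt{2r}}{c}\left(\frac1{(1-\lambda)e_1}+\frac1{\lambda e_2}\right)^{-1/2}.$$

*(iii) Let the metric be AURC, and let $\mathcal M$ be the set of $k$-steep curves. The constant $c_k\doteq\sup_{x>0}\Gamma(x)/x$ lies in $[3/(32k),\,10^5/k]$. We always have $V\le c_kr$. Moreover, $V\sim c_kr$ as $r\to0$ and $\log T/\log^2N\to\infty$.*

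Parts (ii) and (iii) both apply to the curve $m(u)=u/2$. Matching that scorer at any one interior coverage costs order $\sqrt r$, yet matching the area under its whole risk-coverage curve costs only $O(r)$. Part (iii) also shows that the total excess AURC under drift can be kept below $c_k\log T$, whatever the number of rounds.

### 4.2 Every monotone curve

Let $H(m,\nu)\doteq\|\sqrt m-\sqrt\nu\|_2$, and let $\xi_k(m)$ be the $H$-distance from $m$ to the $k$-steep functions.

**Theorem 3 (Local minimax rate for AURC).** *Let $m_0:(0,1)\to[0,\frac12]$ be nondecreasing, let $r\le\frac12$, and let $\mathcal M=\{m:H(m,m_0)^2\le r\}$. For AURC, up to universal constant factors,*

$$V(T,N)\asymp\inf_{0<k\le1}\frac{r+\xi_k(m_0)^2}{k}.$$

The theorem requires no smoothness and holds already for $T=2$. Three examples, checked in App. B.4, show its range.

| Error curve $m_0$ | $\xi_k(m_0)^2$ | Excess AURC |
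|---|---|---|
| Uninformative: $1/4$ | $\asymp k^2$ | $(\log T/N)^{1/2}$ |
| Increasing with an error floor: $(1+u)/4$ | $\asymp k^3$ | $(\log T/N)^{2/3}$ |
| Vanishing at high confidence: $u/2$ | $0$ | $\log T/N$ |

The fast rate cannot be reached by choosing one scorer.

**Proposition 4 (Selection is slower).** *Suppose $r\le1$. Every rule that returns one of the base scorers has worst-case expected excess AURC $\Omega(\sqrt r)$, even when all $T$ error curves are $1$-steep.*

## 5 Conclusion

With a known input distribution, the cost of competing with $T$ confidence scorers is governed by how much ranking advantage $\log T/N$ nats can buy. This tradeoff gives the asymptotic minimax value for every rank metric, with or without drift. For AURC, it also shows when an ensemble needs quadratically fewer labels than selection.

## 6 Limitations

The learner knows the input distribution, the metric and $\mathcal M$. It may randomize, and it need not have the form used in [1]. Its existence follows from a minimax theorem, so we give no efficient algorithm. All guarantees are in expectation. The sharp constants require $T\to\infty$, the constant $c_k$ has no closed form here, and the universal constants in Theorem 3 are not optimized.

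## A Technical Details

We use two standard facts.

- **Minimax [20].** If a payoff is affine on each of two convex sets, and is continuous on the first, which is compact Hausdorff, then $\min\sup=\sup\min$.
- **Testing.** If $T\ge2$ hypotheses have pairwise relative entropy at most $(\log T)/16$, every test errs with probability at least $1/4$ under one of them. This is Fano's inequality for $T\ge3$ and Pinsker's inequality for $T=2$.

Pinsker's inequality also gives $\mathbb E(q-p)^2\le\text{cost}/2$ for every witness. Every cost is at most $\log2$.

**Lemma 5 (Basic properties).**

*(i) For any uniform $U$ on the same space as $p$, $\mathbb E[p\,\alpha(U)]\ge B(p)$, with equality when $p=Q_p(U)$. Consequently, $B(\mathbb E[p\mid A])\ge B(p)$.*

*(ii) $|B(p)-B(p')|\le\|\alpha\|_2\|p-p'\|_2$. If $\mathbb Ep=\mathbb Ep'$, then $\|\alpha\|_2$ can be replaced by $\sigma$.*

*(iii) $\Gamma(0)\le0$. For $x\ge0$ and $\delta\in[0,1]$, we have $0\le\Gamma(x)-\Gamma((1-\delta)x)\le\sigma\sqrt{\delta\min(x,1)/2}$.*

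*Proof.* Part (i) is the rearrangement inequality. For the consequence, let $U$ be the rank of $\mathbb E[p\mid A]$ with independent tie-breaking. Part (ii) follows from Cauchy–Schwarz and $\|Q_p-Q_{p'}\|_2\le\|p-p'\|_2$. With equal means, $\alpha$ may be centered.

For (iii), zero cost gives $\int m\alpha=\mathbb E[p\,\alpha(U)]\ge B(p)$. Given any witness, append $U$ to $A$ on an independent event of probability $\delta$. This multiplies the cost by $1-\delta$ and moves $p$ by at most $\sqrt{\delta\cdot\text{cost}/2}$ in $L^2$. Now apply (ii). □

## B Proofs for Theoretical Results

Notation introduced inside a proof is local to it. The letter $C$ denotes universal constants.

### B.1 Proof of Theorem 1 (the price of ensembling)

**Reduction to priors.** Fix a design with input law $P$, and an integer $K$. Consider learners that, on sample $S$, send $x$ to level $j\in\{1,\dots,K\}$ with probability $\pi_j(S,x)$, where $\int\pi_j(S,x)\,dP(x)=1/K$ for almost every $S$. Ties within a level are broken at random.

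These arrays form a convex, weak-* compact subset of $L^\infty$, where inputs have law $P$ and labels have counting measure. For each $\theta=(t,\eta)$, the expected risk is linear and weak-* continuous in $\pi$. By the minimax fact, the value for these learners is the supremum of their Bayes values over finitely supported priors on $\theta$.

Given a prior, rank inputs by the posterior mean of $\eta$. Rounding this ranking to $K$ levels changes its risk by at most $\|\alpha-\alpha_K\|_1$, where $\alpha_K$ averages $\alpha$ within levels. This tends to zero as $K\to\infty$. It therefore suffices to bound the Bayes excess risk of posterior-mean ranking for every finitely supported prior. The same reduction applies under drift, with one array per round.

**Part (a).** Condition on the data before round $n$. Take $A=X_n$, $U=U_t(X_n)$ and $Y=Y_n$, with $\theta$ drawn from the posterior. Given $\theta$, the rank $U$ is uniform. Its unconditional error curve is therefore a finite convex combination of curves in $\mathcal M$, so this is a witness.

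Its gap is the learner's conditional excess risk. Its cost is at most the conditional information between $Y_n$ and $t$ given $X_n$. By the chain rule,

$$\sum_{n=1}^N I(Y_n;t\mid X_n,\text{past})\le\log T .$$

Jensen's inequality and monotonicity of $\overline\Gamma$ give $V^{\rm dr}\le\overline\Gamma(r)$. On iid data, returning the scorer from a uniformly random round gives $V\le V^{\rm dr}$.

**Part (b).** Take a witness with cost at most $(1-\delta)r$. Append $U$ to $A$ whenever $p\notin[N^{-2},1-N^{-2}]$. This does not raise the cost. Since $\mathbb E[(q-p)^2\mid A]\le p(1-p)$, Lemma 5(ii) shows that the gap falls by at most $\sigma/N$.

Now $\Pr(Y\mid A,U)/\Pr(Y\mid A)\le N^2$. Apply Lemma 6 below with $b=2\log N$, using this witness for all labeled points and for the test point. Taking the supremum over witnesses proves (b).

**Part (c), lower bounds.** Take $\delta=N^{-1/8}$ in (b) and use Lemma 5(iii). If $r\le N^{-1/2}$, the last term in (b) is at most $2\sigma N^{-1/4}$. Otherwise it is at most $2\sigma\exp(-N^{1/4}/(128\log N))$. Hence $V\ge\Gamma(r)-\sigma\cdot o(1)$, uniformly.

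Under drift, $\overline\Gamma(r)$ is the supremum of $\beta\Gamma(r_1)+(1-\beta)\Gamma(r_2)$ over $r_1\le r_2$ and $\beta\in[0,1]$ with $\beta r_1+(1-\beta)r_2\le r$. Use a witness of cost at most $(1-\delta)r_1$ in $\lceil\beta N\rceil$ rounds, and one of cost at most $(1-\delta)r_2$ in the rest. Modify both as in (b), and apply Lemma 6 in each round. Rounding $\beta N$ loses at most $2\|\alpha\|_2/N$, and the other errors are as before.

**Part (c), upper bound without drift.** It remains to remove the envelope. Fix a prior and $\delta>0$. Let $S_n$ be the first $n$ labeled points, let $\bar\eta$ be the posterior mean given $S_N$, and let $(X,Y)$ be a fresh test pair.

Partition the laws on $[0,1]$ into $G=G(\delta)$ Borel cells of 2-Wasserstein diameter at most $\delta$. Let $J$ index the cell containing the law of $\bar\eta(X)$ given $S_N$. Squared Wasserstein distance is convex, so this law is within $\delta$ of the law of $\bar\eta(X)$ given $J$. Their values of $B$ differ by at most $\|\alpha\|_2\delta$.

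Condition on $J=j$, and draw $n$ uniformly from $\{0,\dots,N-1\}$. Then $A=(n,S_n,X)$, $U=U_t(X)$ and $Y$ form a witness, with $p=\mathbb E[\bar\eta(X)\mid A,J=j]$. By Lemma 5(i), the Bayes excess risk is at most

$$\mathbb E\,\Gamma(I_J)+\|\alpha\|_2\delta,\qquad I_j\doteq I(Y;t\mid A,J=j).\tag{B.1}$$

Let $I'_j$ be the same information with the test pair replaced by $(X_{n+1},Y_{n+1})$. The chain rule under the conditional law given $J=j$ yields $I'_j\le r$ for every $j$.

Compare the law of $(J,\theta,n,S_n,X_{n+1},Y_{n+1})$ with that of $(J,\theta,n,S_n,X,Y)$. Their relative entropy is

$$\frac1N\sum_{n=0}^{N-1}I\big((X_{n+1},Y_{n+1});J\mid\theta,S_n\big)\le\frac{\log G}{N}.$$

If $\tau_j$ is their total variation distance given $J=j$, then $\mathbb E\tau_J\le\sqrt{\log G/(2N)}$.

A perturbation of total variation $\tau$ changes the conditional entropy of a binary variable by at most $C\sqrt\tau$. Indeed, conditional entropy is the least expected log loss. For $\tau\le1/2$, mixing an optimal predictor with a fair coin, with weight $\tau$, adds at most $2\tau$ to the loss and caps it at $\log(2/\tau)$. For larger $\tau$ the claim is trivial.

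Thus $I_j\le r+C\sqrt{\tau_j}$. By Lemma 5(iii) and Jensen's inequality, (B.1) is at most

$$\Gamma(r)+\|\alpha\|_2\big(\delta+C(\log G(\delta)/N)^{1/8}\big).$$

Let $\delta\to0$ slowly enough with $N$. □

### B.2 Proof of Lemma 6 (hiding the reference scorer)

A witness defines a design as follows. The input is $X=(A,U_1,\dots,U_T)$, where the $U_t$ are conditionally independent copies of $U$ given $A$. The scorers are $s_t=-U_t$. Under hypothesis $t$, set $\eta(X)=q(A,U_t)$. Then $s_t$ has the witness's curve.

**Lemma 6.** *Let $\delta\in(0,1]$ and $b\ge1$, and let $t$ be uniform. Given $t$, draw independent labeled points from such designs. Suppose their witnesses have total cost at most $(1-\delta)\log T$ and satisfy $\rho\doteq\Pr(Y\mid A,U)/\Pr(Y\mid A)\le e^b$. On the design of a test witness with gap $g$ and cost $I$, every learner has expected excess risk at least*

$$g-\sigma\sqrt{2I}\;T^{-\delta^2/(64b)} .$$

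*Proof.* Let $P_0$ be the law under which each label is Bernoulli$(p)$. Let $\Lambda_t$ be the sample likelihood ratio of hypothesis $t$ to $P_0$, and let $\bar\Lambda$ be the average of these ratios. The posterior is $w_t=\Lambda_t/(T\bar\Lambda)$.

Put $s=\delta/(8b)$. Comparing second derivatives shows that, on $[0,e^b]$,

$$x^{1+s}-1-(1+s)(x-1)\le se^{2sb}(x\log x-x+1).$$

Under the true hypothesis, each point therefore satisfies $\mathbb E\rho^s=\mathbb E_0\rho^{1+s}\le\exp(se^{\delta/4}\,\text{cost})$. Since $e^{\delta/4}(1-\delta)\le1-3\delta/4$, Markov's inequality gives, for the true $t$,

$$\Pr(\Lambda_t>T^{1-\delta/2})\le T^{-s\delta/4}.$$

The sample has density $\bar\Lambda$ relative to $P_0$, so $\Pr(\bar\Lambda\le T^{-\delta/4})\le T^{-\delta/4}$. Outside these two events, $w_t\le T^{-\delta/4}$. The expected posterior weight of the truth equals $\mathbb E\|w\|_2^2$, and hence

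$$\mathbb E\|w\|_2^2\le3T^{-\delta^2/(32b)} .$$

At the test point, the posterior mean is $\sum_tw_tq(A,U_t)$. Given the sample, it has the same mean as $p$. By conditional independence, its $L^2$ distance from $p$ is at most $\|w\|_2\sqrt{I/2}$. Lemma 5(i)–(ii) completes the proof. □

### B.3 Proof of Theorem 2 (sharp constants)

**Part (i).** Lemma 5(iii) gives $\overline\Gamma(r)\le\sigma\sqrt{r/2}$. For the lower bound, take $A$ constant and $m=\frac12-dh$, with $h$ bounded and $\int h=0$. As $d\to0$, the gap is $d\int h\alpha$ and the cost is $(2+o(1))d^2\|h\|_2^2$.

Choose $d$ so that the cost is $(1-\delta)r$, and apply Lemma 6 with $b=1$. Its error term is $o(\sqrt r)$. Finally, let $\delta\to0$ and let $h\to\alpha-\int\alpha$ in $L^2$.

**Part (ii).** We use $\alpha=\mathbb I\{u\le c\}$ and divide by $c$ at the end. Put

$$a=\frac{e_1}\lambda,\qquad b=\frac{e_2}{1-\lambda},\qquad v_*=\lambda(1-\lambda)\frac{ab}{a+b}.$$

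The claim is $V\sim\sqrt{2rv_*}$. For a witness, let $\pi=\Pr(U\le c\mid A)$. The identity $B(p)=\max_y\{yc-\mathbb E(y-p)_+\}$ gives $\text{gap}=R-\min_y\Delta(y)$, where

$$R=\mathbb E[(p-Y)(\mathbb I\{U\le c\}-\pi)],\qquad \Delta(y)=\mathbb E[(p-y)_+\pi+(y-p)_+(1-\pi)].$$

*Upper bound.* Take witnesses with nonnegative gap and cost at most $r\to0$, and let $y$ minimize $\Delta$. Then $\Delta(y)\le R\le\mathbb E|p-q|\to0$. For small fixed $\epsilon>0$,

$$\int_{c-\epsilon}^cm\le y\epsilon+o(1),\qquad\int_c^{c+\epsilon}m\ge y\epsilon-o(1),$$

so $y\to\lambda$.

Let $E=\{|p-\lambda|\le\epsilon\}$. Since $\Delta(y)\ge\mathbb E[|p-y|\pi(1-\pi)]$, we have $\mathbb E[\pi(1-\pi);E^c]\to0$. The masses $a'=\mathbb E[\pi;E]$ and $b'=\mathbb E[1-\pi;E]$ satisfy

$$(\lambda-\epsilon)a'\le e_1+o(1),\qquad(1-\lambda-\epsilon)b'\le e_2+o(1).$$

Jensen's inequality gives $\mathbb E[\pi(1-\pi);E]\le a'b'/(a'+b')$. Letting $\epsilon\to0$, we find that $v\doteq\mathbb E[p(1-p)\pi(1-\pi)]$ has $\limsup v\le v_*$.

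Apply the variational formula for $\mathrm{kl}(q,p)$ conditionally on $(A,U)$, and expand the Bernoulli log-moment generating function. For small $s>0$, this gives $sR\le r+s^2v/2+O(s^3)$. Taking $s=\sqrt{2r/v_*}$ yields $\Gamma(r)\le(1+o(1))\sqrt{2rv_*}$.

Since $\Gamma$ is bounded, for each $\epsilon$ it has a concave majorant $(1+\epsilon)\sqrt{2xv_*}+C_\epsilon x$. The same asymptotic bound therefore holds for $\overline\Gamma$.

*Lower bound.* Fix $\zeta\in(0,1)$. Given $U=u$, mark the point with probability

$$w(u)=(1-\zeta)\min\left\{\frac{m(u)}\lambda,\frac{1-m(u)}{1-\lambda}\right\}.$$

The marked masses on the two sides of $c$ are $a'=(1-\zeta)a$ and $b'=(1-\zeta)b$. Give marked points error probability $\lambda-d/a'$ for $u\le c$, and $\lambda+d/b'$ for $u>c$.

Give unmarked points the error probability that makes the overall curve $m$. At $d=0$, this is $\lambda+(m-\lambda)/(1-w)$, which lies in $[0,\lambda)$ for $u<c$ and in $(\lambda,1]$ for $u>c$. For small $d>0$, it moves by $O(d)$ in the direction of $\lambda$, so it remains in $[0,1]$.

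Let $A$ be a fixed symbol on marked points, and $A=U$ otherwise. Then $p=\lambda$ on marked points and $R=d$. Strict monotonicity of $m$ gives $\Delta(\lambda)=o(d)$. The cost is

$$(1+o(1))\frac{d^2}{2\lambda(1-\lambda)}\left(\frac1{a'}+\frac1{b'}\right).$$

The likelihood ratios tend to one uniformly. Apply Lemma 6 as in (i), and let $\delta,\zeta\to0$.

**Part (iii).** Equation (B.2) in App. B.4 gives $c_k\le10^5/k$. The witness with constant $A$ and $m=u^k/2$ has gap at least $k/8$. Its cost is at most $\mathrm{Var}(m(U))/(p(1-p))\le4k^2/3$. Hence $c_k\ge3/(32k)$. Theorem 1(a) gives the bound $c_kr$.

Next we shrink any witness by a factor $x\in(0,1)$. With probability $x$, use that witness, replace $U$ by $xU$, and retain each error independently with probability $x^k$. Otherwise take $U$ uniform on $(x,1)$, reveal it in $A$, and use error probability $U^k$.

The new curve is $k$-steep. By convexity of $\mathrm{kl}$, the cost is multiplied by at most $x^{1+k}$. The gap is multiplied by exactly $x^{1+k}$, because both rankings put the first component first and $-\log(xu)=-\log u-\log x$.

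Thus $\Gamma(y)/y$ is nonincreasing and tends to $c_k$ as $y\to0$. In the stated regime, the error terms of Theorem 1(b) are $o(r)$ for each fixed $\delta$. Let $\delta\to0$. □

### B.4 Proof of Theorem 3 (local minimax rate)

We write curves as functions of $z=-\log u$. A function $\nu$ is then $k$-steep exactly when $\nu(z)e^{kz}$ is nonincreasing.

**Upper bound.** Take any witness. Let $Z=-\log U$, and let $W$ be minus the logarithm of the rank of $p$, with independent tie-breaking. Then $\text{gap}=\mathbb E[q(W-Z)]$. For every real $x$,

$$qx\le\big(q\log(q/p)-q+p\big)+p(e^x-1).$$

The term in parentheses lies between $(\sqrt q-\sqrt p)^2$ and $\mathrm{kl}(q,p)$. By joint convexity of $(\sqrt q-\sqrt p)^2$, the curve $\widetilde m(z)=\mathbb E[p\mid Z=z]$ satisfies $H(\widetilde m,m)^2\le\text{cost}$.

Take $x=\lambda(W-Z)$ with $\lambda=k/32000$. Lemma 7 below gives

$$\lambda\cdot\text{gap}\le\text{cost}+\xi_k(\widetilde m)^2\le3\,\text{cost}+2\xi_k(m)^2 .$$

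Hence

$$\text{gap}\le\frac{10^5}{k}\big(\text{cost}+\xi_k(m)^2\big).\tag{B.2}$$

The set $\mathcal M$ is convex, and $\xi_k(m)^2\le2\xi_k(m_0)^2+2r$ on it. The resulting bound is affine in the cost, so it also bounds $\overline\Gamma$. Apply Theorem 1(a).

**Lower bound: a nearby curve.** Let $\omega$ be the infimum in the theorem. Take $m_0$ nonincreasing and right-continuous in $z\ge0$. We will find $k\in(0,1]$, a nonincreasing curve $m_1\in\mathcal M$ bounded by $1/2$, and disjoint intervals $I_j=(a_j,a_j+\ell_j)$ with $\ell_j\le1$, such that

$$m_1(z)=\mu_je^{-k(z-a_j)}\ \text{on }I_j,\qquad\omega\le\frac{2r}k,\qquad v\doteq\sum_j\mu_je^{-a_j}\ell_j^3\ge\frac r{k^2}.\tag{B.3}$$

Define the $k$-steep minorant $\nu_k(z)=\min_{y\le z}m_0(y)e^{-k(z-y)}$. The function $m_0(z)e^{kz}$ is right-continuous and has no upward jumps. So $\{\nu_k<m_0\}$ is a union of disjoint open intervals $(a_j,b_j)$, on which $\nu_k(z)=m_0(a_j)e^{-k(z-a_j)}$. By dominated convergence, $d(k)=H(m_0,\nu_k)^2$ is continuous, with $d(0)=0$.

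If $d(1)\ge r$, choose $k$ with $d(k)=r$. Set $m_1=\nu_k$, $\mu_j=m_0(a_j)$ and $\ell_j=\min(b_j-a_j,1)$. On $(a_j,b_j)$ we have $m_1\le m_0\le\mu_j$, so

$$r\le\sum_j\frac{\mu_jk^2}4\int_{a_j}^{b_j}(z-a_j)^2e^{-z}dz\le\frac{k^2v}2 .$$

If $d(1)<r$, take $k=1$, $a=\inf\{z\ge0:m_0(z)\le re^z\}$ and $\mu=re^a$. Let $m_1=m_0$ before $a$, and $m_1(z)=\mu e^{-(z-a)}$ from $a$ on. This curve is nonincreasing and at most $1/2$. Both curves are at most $\mu$ beyond $a$, so $H(m_0,m_1)^2\le\mu e^{-a}=r$. The single interval $(a,a+1)$ gives $v=r$. This proves (B.3) in both cases.

**Lower bound: the design.** Let $\beta=c_0r/(k^2v)$, for a small universal $c_0\in(0,1)$. Draw a standard exponential $Z_0$. If $Z_0\in I_j$, then with probability $\beta$ draw $Z_1,\dots,Z_T$ independently from the exponential law conditioned on $I_j$. In all other cases, set every $Z_t=Z_0$. The scorers are the $Z_t$, and hypothesis $t$ sets $\eta=m_1(Z_t)$.

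On $I_j$, the curve $m_1$ lies in $[\mu_j/e,1/2]$ and varies by at most $k\mu_j\ell_j$. The pairwise relative entropy per point is thus at most $C\beta k^2v=Cc_0r$.

For any scorer, let $W$ be minus the logarithm of its rank. Since $W$ and $Z_t$ have the same law, its excess AURC under hypothesis $t$ equals

$$\mathbb E\int_{Z_t}^W\big(m_1(Z_t)-m_1(z)\big)\,dz .$$

This oriented integral is nonnegative and grows as $W$ moves away from $Z_t$.

Suppose $Z_t,Z_{t'}\in I_j$. Seen from one of them, $W$ lies at or beyond their midpoint. Since $|m_1'|\ge k\mu_j/e$ on $I_j$, the two integrals sum to at least $k\mu_j(Z_t-Z_{t'})^2/(8e)$. Taking expectations, the excess risks under any two hypotheses sum to at least $c_1\beta kv=c_0c_1r/k$, for a universal $c_1>0$.

A scorer can therefore have excess risk below $c_0c_1r/(2k)$ under at most one hypothesis. The testing fact gives $V=\Omega(r/k)=\Omega(\omega)$. □

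**The examples.** We return to the variable $u$ and take $k\le1/2$. For $m=1/4$, use the approximant $u^k/4$. For $m=(1+u)/4$, replace the curve on $(0,2k)$ by the multiple of $u^k$ that matches it at $2k$. These give the upper bounds on $\xi_k^2$.

Every $k$-steep $\nu$ satisfies $\sqrt{\nu(u/2)}\le2^{-k/2}\sqrt{\nu(u)}$. The first curve violates this inequality by $\Omega(k)$ on $(0,1)$, and the second does so on $(0,k/2)$. This gives the lower bounds. The range $k>1/2$ follows because $\xi_k$ is bounded and nondecreasing in $k$.

### B.5 Proof of Lemma 7 (an exponential inequality for optimal rankings)

**Lemma 7.** *Let $W,Z$ be standard exponential variables with any joint law. Let $p=\mu(W)$, where $\mu:[0,\infty)\to[0,1]$ is nonincreasing, and let $\widetilde m(z)=\mathbb E[p\mid Z=z]$. Let $k\in(0,1]$, let $\nu$ be $k$-steep, and suppose $H\doteq H(\widetilde m,\nu)<\infty$. For $\lambda=k/32000$,*

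$$\mathbb E\big[p\,(e^{\lambda(W-Z)}-1)\big]\le H^2 .$$

*Proof.* Put $a=\min(W,Z)$, $b=\max(W,Z)$, $\ell=b-a$ and $\kappa=\min(k\ell,1)$. Set $\vartheta=\frac12-\frac\kappa{32}$ and $v=a+\vartheta\ell$. Define

$$j=\kappa\int_a^b\nu,\qquad\Theta(f)=\frac12\Big(\int_a^vf-\int_v^bf\Big),\qquad\psi(z)=e^z\Pr(v>z)-1 .$$

Since $\Pr(a>z)+\Pr(b>z)=2e^{-z}$,

$$2\psi(z)e^{-z}=\Pr(a\le z<v)-\Pr(v\le z<b).\tag{B.4}$$

Hence $|\psi|\le1$, and $\mathbb E[f(Z)\psi(Z)]=\mathbb E\Theta(f)$ whenever $f(Z)$ is integrable. Also $\mathbb Ej\le2\mathbb E\nu(Z)<\infty$.

**Step 1: steepness gives a gain.** The increasing affine map from $[a,v]$ onto $[v,b]$ moves every point by at least $\vartheta\ell$. Thus

$$\int_v^b\nu\le\frac{1-\vartheta}{\vartheta}e^{-k\vartheta\ell}\int_a^v\nu\le e^{-\kappa/3}\int_a^v\nu ,$$

where we used $\log\frac{1-\vartheta}\vartheta\le0.13\kappa$ and $k\vartheta\ell\ge15\kappa/32$. Since $\tanh(\kappa/6)\ge\kappa/7$, it follows that $\Theta(\nu)\ge j/14$.

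Let $g(z)=\Pr(a\le z<b)\le2e^{-z}$. For $y>0$, we have $\Pr(a\le z<b,\ \ell\le y)\le\Pr(z<b\le z+y)\le2ye^{-z}$. With (B.4), this gives

$$\mathbb E[\min(\ell,1);\,a\le z<b]\ge\int_0^1\big(g(z)-2ye^{-z}\big)_+dy=\tfrac14g(z)^2e^z\ge\psi(z)^2e^{-z}.$$

Integrating against $\nu$ and using $\kappa\ge k\min(\ell,1)$ yields $\mathbb E[\nu(Z)\psi(Z)^2]\le\mathbb Ej/k$.

Now $|\widetilde m-\nu|\le2\sqrt\nu\,|\sqrt{\widetilde m}-\sqrt\nu|+(\sqrt{\widetilde m}-\sqrt\nu)^2$. By Cauchy–Schwarz,

$$\mathbb E[p\,\psi(Z)]\ge\frac{\mathbb Ej}{14}-2H\sqrt{\frac{\mathbb Ej}k}-H^2\ge\frac{\mathbb Ej}{28}-\frac{29H^2}k.\tag{B.5}$$

**Step 2: transfer to the optimal ranking.** Define

$$D=\int_a^b|p-\mu(z)|\,dz,\qquad D'=\int_{(a,b]}|p-\mu(z)|\,d\psi(z).$$

As signed measures, $d\psi\le(\psi+1)\,dz\le2\,dz$, so $D'\le2D$. Every bounded interval has $d\psi$-measure at most $2$ in absolute value. Integrating over the level sets of the monotone function $p-\mu$ shows that $D'\le2p$ when $Z>W$.

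For the same reason, $M(z)=\int_{(0,z]}\mu\,d\psi$ is bounded. We have $D'=p(\psi(Z)-\psi(W))-M(Z)+M(W)$, and the last two terms cancel in expectation. Also $\mathbb E[p\,\psi(W)]=\mathbb E\Theta(\mu)$. So (B.5) becomes

$$\mathbb E[\Theta(\mu)+D']\ge\frac{\mathbb Ej}{28}-\frac{29H^2}k.\tag{B.6}$$

**Step 3: a pointwise bound.** Put $x=\lambda(W-Z)$ and

$$F=\frac{p(e^x-1)}\lambda-\int_Z^W\mu=\frac{p(e^x-1-x)}\lambda-D,\qquad G=F+\frac{\Theta(\mu)+D'}{10}.$$

The integral has mean zero, so our goal is $\lambda\mathbb EF\le H^2$. Since $\Theta(\mu)\le-p\kappa\ell/32+D/2$ and $D'\le2D$,

$$G\le\frac{p(e^x-1-x)}\lambda-\frac{p\kappa\ell}{320}.\tag{B.7}$$

We claim that $G\le2\Xi$, where

$$\Xi=\mathbb I\{k\ell>100\}\int_{a+50/k}^b\mu(z)e^{k(z-a)/4}\,dz .$$

- If $k\ell\le100$, then $e^x-1-x\le x^2$ and $\lambda\ell\le\kappa/320$. So (B.7) gives $G\le0$.
- If $k\ell>100$ and $W>Z$, then (B.7) gives $G\le p\ell e^{\lambda\ell}$. On $[a+\ell/2,b]$, the integrand of $\Xi$ is at least $pe^{k\ell/8}$. So $G\le2\Xi$.
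- If $k\ell>100$ and $W<Z$, use $(1-e^{-\lambda\ell})/\lambda\ge99/k$, $\Theta(\mu)\le\frac12\int_a^b\mu$ and $D'\le2p$. These give $G\le1.05\int_a^b\mu-98p/k$. Since $\int_a^b\mu\le50p/k+\Xi$, again $G\le2\Xi$.

**Step 4: large displacements.** Among events of probability $e^{-z}$, the event $\{W>z\}$ carries the smallest values of $p$. Using $\widetilde m\le2\nu+2(\sqrt{\widetilde m}-\sqrt\nu)^2$, we obtain

$$(1-e^{-1})e^{-z}\mu(z+1)\le\mathbb E[p;W>z]\le\mathbb E[p;Z>z]\le2\nu(z)e^{-z}+2H^2 .$$

Thus $\mu(z+1)\le4\nu(z)+4H^2e^z$. Let $z_0=\inf\{z>0:\nu(z)\le H^2e^z\}$, possibly infinite. For $z$ in the integral defining $\Xi$, put $y=(a+z)/2\le z-25$.

If $y<z_0$, then $\mu(z)\le8\nu(y)$. Steepness gives

$$j\ge\int_a^y\nu\ge\frac{\nu(y)e^{k(z-a)/2}}{2k}.$$

These $z$ therefore contribute at most $16kj\int_{50/k}^\infty e^{-ks/4}ds=64e^{-12.5}j\le j/560$ to $\Xi$.

If $y\ge z_0$, then $z>z_0+1$. Letting the argument in the bound on $\mu$ decrease to $z_0$ gives $\mu(z)\le8H^2e^{z_0}$. Also $z-a\le2(z-z_0)$. The expected contribution of these $z$ is at most

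$$8H^2e^{z_0}\int_{z_0}^\infty e^{(z-z_0)/2}\Pr(b>z)\,dz\le32H^2 .$$

Hence $\mathbb EG\le\mathbb Ej/280+64H^2$. Subtracting one tenth of (B.6) gives $\mathbb EF\le67H^2/k$, and so $\lambda\mathbb EF\le H^2$. □

### B.6 Proof of Proposition 4 (selection)

Fix $d\in(0,\frac12]$. Under hypothesis $t$, inputs have three types.

- With probability $1/2$, all ranks equal one uniform variable on $(0,\frac12)$, and $\eta=0$.
- With probability $1/4$, all ranks equal one uniform variable $U$ on $(\frac12,1)$, and $\eta=2U-1$.
- With probability $1/4$, the ranks are independent and uniform on $(\frac12,1)$, and $\eta=\frac14+d(U_t-\frac34)$.

Every error curve vanishes on $(0,\frac12)$. On $(\frac12,1)$ it equals $u-\frac38$, plus $\frac d2(u-\frac34)$ for scorer $t$. All the curves are therefore $1$-steep.

Scorer $t$ beats every other scorer in AURC by a positive constant times $d$. The pairwise relative entropy of the samples is at most $CNd^2$. Take $d$ to be a small constant times $\sqrt r$ and apply the testing fact. □
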